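# A C-theorem for finite size corrections in square lattice models with tight transfer spectra

Claude

*Autonomous unpublished manuscript*

PACS 05.50.+q – Lattice theory and statistics

PACS 11.25.Hf – Conformal field theory

**Abstract**

We consider nearest-neighbour models on the square lattice, with finitely many spin values and one symmetric weight on all edges, on tori with even periods. We assume that the rescaled spectra of their cylinder transfer matrices are tight, uniformly in scale and direction. Then every subsequential scaling limit of the $O(1)$ term of the free energy is rotation invariant, and it defines a $C$-function that does not increase with length. At a fixed point with Casimir amplitude $c<12$, this function equals $c$. If the Casimir amplitude of a fixed model tends to zero, the $O(1)$ term tends to the logarithm of an integer. We verify the assumption for the 2-, 3- and 4-state Potts models at and above the critical temperature, and for the Ising model at these temperatures in any field.

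&nbsp;

Zamolodchikov's theorem [1] attaches to a unitary two-dimensional field theory a function that decreases towards long distances and equals the central charge at fixed points. Kutasov [2] proposed a partition function for this role in theories coupled to gravity. Saakian [3] asked how far such statements extend to ordinary phase transitions, and examined the finite size corrections to $\ln Z$. He noted that the $O(1)$ term jumps by $\ln Q$ in several models with $Q$ ordered phases. He also found that the multicritical point of Derrida's model does not extremize the corrections, and suggested the absence of unitarity as the reason.

What can be proved when unitarity is present? In the continuum, the central charge is read from finite size corrections [4], and there are entropic and thermodynamic arguments for its decrease [5,6]. These start from a Lorentz invariant theory. On the lattice, the corrections are known for the Ising model and its weak perturbations [7], and where contour expansions converge [8]. Rotation invariance is known for critical random-cluster models, through the star–triangle relation [9]. For infinite-volume spin correlations it has recently been derived from reflection positivity in axes and diagonals, by continuation to complex angles [10]. That mechanism is related to Borchers' theorem [11].

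We are going to derive a $C$-theorem from lattice partition functions, without assuming rotation invariance, a stress tensor or solvability. We also use complex angles, but a tilted cylinder has no reflection symmetry, so the arguments for correlations do not apply to it. We continue its whole spectrum instead, as an analytic curve, and show that this curve consists of horizontal lines. Monotonicity then follows from modular invariance at unequal left and right temperatures, a device familiar from the modular bootstrap [12].

Let us define the models. Identify $\mathbb R^2$ with $\mathbb C$ and put $\Gamma=2\mathbb Z^2$. Write $\langle v,w\rangle=\mathbb Zv+\mathbb Zw$, always with $\operatorname{Im}(w/v)>0$, and let $|\Lambda|$ be the area of $\mathbb C/\Lambda$. A *model* is a nonzero symmetric matrix $K\ge0$, indexed by a finite set of spin values. For a lattice $\Lambda\subset\Gamma$ put

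$$Z(\Lambda)=\sum_\sigma\prod_{z\in\mathbb Z^2/\Lambda}K(\sigma_z,\sigma_{z+1})K(\sigma_z,\sigma_{z+i}),\qquad \zeta(\Lambda)=Z(\Lambda)e^{-f|\Lambda|}.$$

Here $f=\lim L^{-2}\ln Z(L\mathbb Z^2)$ along even $L$. The row transfer matrix is symmetric, so $Z(\langle L,iL'\rangle)^{1/LL'}$ is non-increasing in the even integers $L,L'$. Hence $f$ exists and $\zeta\ge1$ on such rectangles. Call a vector *special* if it is parallel to an axis or a diagonal.

**Lemma 1.** *For $0\ne v\in\Gamma$ there is a unique finite multiset $X(v)$ of homomorphisms $\chi:\Gamma\to\mathbb C^*$, with $\chi(v)=1$, such that*

$$\zeta(\langle v,w\rangle)=\sum_{\chi\in X(v)}\chi(w).\tag{1}$$

*We have $|\chi(w)|=|\chi(iv)|^{\operatorname{Im}(w/v)}$. If $v$ is special and $w\perp v$, then $\chi(w)>0$.*

*Proof.* Choose a basis $\langle p,u\rangle$ of $\Gamma$ with $v$ a positive multiple of $p$. On configurations of a sufficiently thick ring of the cylinder $\mathbb Z^2/\mathbb Zv$, let $T$ be the transfer matrix for a step $u$ and $U$ the shift by $p$. They commute, and $Z(\langle v,ku+lp\rangle)=\operatorname{Tr}T^kU^l$. Triangularize them together, discard the zero eigenvalues, and normalize by $f$. Uniqueness is the linear independence of characters. The formula for $|\chi|$ holds because $\ln|\chi|$ is additive and vanishes at $v$.

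For special $v$, the shortest perpendicular step in $\Gamma$ has transfer matrix $AA^{\mathsf T}$ or $(AA^{\mathsf T})^2$, where $A$ joins neighbouring rows or diagonals. Its nonzero eigenvalues are positive. ∎

For even $L$, the *Casimir amplitude* is

$$c_K(L)=\frac6\pi\ln\max_{\chi\in X(L)}\chi(iL)=\frac6\pi L^2(f_L-f)\ge0,$$

where $f_L$ is $\ln Z$ per site on the infinite cylinder of circumference $L$.

Take models $K_n$ and lengths $L_n\to\infty$. The model may vary with $n$, so near-critical limits are included. We call the sequence *tight* if there is a constant $M$ such that, for every $R>1$ and all large $n$,

$$\sum_{\chi\in X_n(v)}|\chi(iv)|^{1/2}\le M\qquad (v\in\Gamma,\ L_n/R\le|v|\le RL_n).\tag{2}$$

For special $v\in2\Gamma$ this sum is $\zeta_n(\langle v,iv/2\rangle)$, so (2) says that the correction to $\ln Z$ is $O(1)$. In the other directions it asks for the same bound with absolute values. This is our only standing assumption.

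**Theorem 1.** *Every tight sequence has a subsequence for which the following holds. There are multisets $\mathrm{Sp}(r)\subset\mathbb R\times\mathbb Z$, continuous in $r>0$, such that*

$$\mathcal Z(\langle v,w\rangle)=\sum_{(E,j)\in\mathrm{Sp}(|v|)}e^{-2\pi E\operatorname{Im}\tau+2\pi ij\operatorname{Re}\tau},\qquad \tau=w/v,\tag{3}$$

*converges and depends only on the lattice $\langle v,w\rangle\subset\mathbb C$. In particular $\mathcal Z$ is rotation invariant. For every $\Lambda\subset\Gamma$ and integers $\ell_n$ with $\ell_n/L_n\to\rho>0$,*

$$\zeta_n(\ell_n\Lambda)\to\mathcal Z(\rho\Lambda).$$

*For even $\ell_n$ we also have $c_{K_n}(\ell_n)\to c(\rho)$, where $c(r)=-12\min_{\mathrm{Sp}(r)}E$.*

We call $(E,j)$ a *level*, with energy $E$ and spin $j$. The $C$-function is

$$C(r)=12\sup_{(E,j)\in\mathrm{Sp}(r)}\bigl(|j|-E\bigr).\tag{4}$$

We call $\mathcal Z$ a *fixed point* if it is scale invariant, that is, if $\mathrm{Sp}(r)$ does not depend on $r$.

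**Theorem 2 ($C$-theorem).** *Let $\mathcal Z$ be a limit as in Theorem 1.*

*(a) $C(r)$ is non-increasing, and $0\le c(r)\le C(r)\le(48/\pi)\ln M$.*

*(b) At a fixed point $C\le2c$. If moreover $c<12$, then $C=c$ and*

$$\mathcal Z=\sum q^{\,h-c/24}\,\bar q^{\,\bar h-c/24},\qquad q=e^{2\pi i\tau},$$

*where $h,\bar h\ge0$, $h-\bar h\in\mathbb Z$, and $(h,\bar h)=(0,0)$ occurs.*

*(c) If $\mathcal Z(\rho\Lambda)$ converges for all $\Lambda$ as $\rho\to0$, the limit is a fixed point of the form (3), and $C_{UV}\ge C(r)$. If it converges as $\rho\to\infty$, then likewise $C(r)\ge C_{IR}$. When $c_{UV}<12$, it follows that $c_{UV}\ge c(r)$ for all $r$, and that $c_{UV}\ge c_{IR}$.*

**Theorem 3.** *If $c(r)\equiv0$ in Theorem 1, then for some integer $Q\ge1$ and numbers $0=t_1\le\dots\le t_Q$,*

$$\mathcal Z(\Lambda)=\sum_{k=1}^Qe^{-t_k|\Lambda|}.\tag{5}$$

*If a fixed model satisfies (2) for all sufficiently long $v$, and $c_K(L)\to0$, then there is an integer $Q\ge1$ such that*

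$$\ln Z(\ell\Lambda)=f\ell^2|\Lambda|+\ln Q+o(1)\qquad(\ell\to\infty)$$

*for every $\Lambda\subset\Gamma$.*

Formula (5) is the scaling form of Borgs and Kotecký [8], obtained here without contours.

**Proof of Theorem 1.** Let us first consider special $v$. We claim that, uniformly for $|v|/L_n$ and $s$ in compact subsets of $(0,\infty)$,

$$\sum_{\chi\in X_n(v)}\chi(iv)^s\le M^{2(s+1/s)+o(1)}.\tag{6}$$

For $s\ge1/2$ this follows from (2). For $s<1/2$, choose $s'=s-o(1)\le s$ with $w=is'v\in\Gamma$. Then

$$\sum\chi(iv)^{s'}=\zeta_n(\langle v,w\rangle)=\zeta_n(\langle w,-v\rangle)\le M^{2/s'}.$$

Since $\chi(iv)\le M^2$, this gives (6).

*Step 1: analytic families of tori.* For $m\in\mathbb Z$, let $u_m$ be the primitive vector of $\mathbb Z^2$ with argument $m\pi/4$. *Frame $m$* has the axes $u_m$ and $iu_m$. For a lattice $\Lambda\subset\mathbb Q^2$ and $x,y>0$ put

$$\Lambda_m(x,y)=\{(\alpha x+i\beta y)u_m:(\alpha,\beta)\in\Lambda\}.$$

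Let $N$ be the least positive integer with $N\Lambda\subset2\mathbb Z^2$. The lattice $\Lambda$ has a basis $(0,q),(p,q_1)$ with $p,q>0$. Define $p',q'$ in the same way with the coordinates exchanged, and put $\kappa(\Lambda)=\max(p/q,\,q/p,\,p'/q',\,q'/p')$.

**Lemma 2.** *Along a subsequence, for all $m$ and $\Lambda$, we have $\zeta_n(\Lambda_m(x_n,y_n))\to F_{m,\Lambda}(x,y)$ whenever $x_n,y_n\in N\mathbb Z$ and $(x_n,y_n)/L_n\to(x,y)\in(0,\infty)^2$. The limit extends holomorphically to $|\arg x|+|\arg y|<\pi/2$. For $\rho>0$ and $\vartheta=a+ib$ with $0<a<\pi/2$,*

$$\ln|F_{m,\Lambda}(\rho\cos\vartheta,\rho\sin\vartheta)|\le4\kappa(\Lambda)\ln M\,\frac{\cosh2b}{\sin2a}.\tag{7}$$

*Proof.* Apply (1) to the special vector $v=-iqyu_m$. It gives

$$\zeta_n(\Lambda_m(x,y))=\sum_{\chi\in X_n(v)}\chi(iq_1yu_m)\,\chi(iv)^{px/qy}.$$

The first factor has modulus one, and $\chi(iv)>0$. So for fixed $y$ the sum is holomorphic in $x$, and it is bounded by (6) with $s=p\operatorname{Re}x/(qy)$. The same holds with the variables exchanged.

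By Cauchy's estimates, the rescaled functions are locally uniformly Lipschitz on their grids. A diagonal argument gives continuous limits $F$. By Montel's theorem, for real $y$ the function $F$ extends to $\operatorname{Re}x>0$. For $|\arg x|<\gamma<\pi/2$ it satisfies

$$\ln|F|\le2\kappa\ln M\Bigl(\frac{\operatorname{Re}x}y+\frac y{\operatorname{Re}x}\Bigr)\le\frac{2\kappa\ln M}{\cos^2\gamma}\operatorname{Re}\Bigl(\frac xy+\frac yx\Bigr),$$

and symmetrically in $y$.

We use the classical cross theorem [13]. Suppose a continuous function on $\mathbb R^2$ extends holomorphically in each variable separately to $|\operatorname{Im}z|<\gamma$, with modulus at most 1. Then it extends to $|\operatorname{Im}z_1|+|\operatorname{Im}z_2|<\gamma$ with the same bound. Apply this, in the variables $\ln x,\ln y$, to

$$F\exp\bigl[-2\kappa\ln M\,(x/y+y/x)/\cos^2\gamma\bigr].$$

It follows that the last bound on $\ln|F|$ holds whenever $|\arg x|+|\arg y|<\gamma$.

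The arguments of $\cos\vartheta$ and $\sin\vartheta$ have opposite signs, so we may let $\gamma$ decrease to $|\arg\tan\vartheta|<\pi/2$. At that value

$$\cos^2\gamma=\frac{\sin^22a}{\sin^22a+\sinh^22b},\qquad \operatorname{Re}\Bigl(\frac xy+\frac yx\Bigr)=\frac{2\sin2a\cosh2b}{\sin^22a+\sinh^22b}.$$

This gives (7). ∎

*Step 2: limits of the spectra.* The phases of the characters could oscillate on the lattice scale, so we first take limits in a large group. Let $G$ be the group of homomorphisms $\eta:\mathbb Q^2\to\mathbb C^*$ with $\eta(1,1)=1$, under pointwise convergence. Put $\|\eta\|=|\eta(0,1)|$, so that $|\eta(\alpha,\beta)|=\|\eta\|^{\beta-\alpha}$. The sets $\{\delta\le\|\eta\|\le1/\delta\}$ are compact and metrizable. Convergence of multisets will mean vague convergence of their counting measures.

Call a sequence of integers *divisible* if every positive integer divides almost all its terms. Fix a frame $m$ and a vector $v=(x+iy)u_m$ with $x,y>0$. Choose divisible $x_n,y_n$ with $(x_n,y_n)/L_n\to(x,y)$. Each $\chi\in X_n((x_n+iy_n)u_m)$ defines

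$$\eta(\alpha,\beta)=\chi\bigl((\alpha x_n+i\beta y_n)u_m\bigr)$$

on a subgroup of $\mathbb Q^2$, which contains any given point for large $n$. Extend $\eta$ arbitrarily to an element of $G$.

By (2), these multisets have subsequential limits $Y$, and $\sum_Y\|\eta\|^\sigma\le M$ with $\sigma=(x^2+y^2)/2xy$. Put $\Lambda^{\alpha,\beta}=\mathbb Z(1,1)+\mathbb Z(\alpha,\beta)$. When $\beta-\alpha>\sigma$, the tails in (1) are uniformly small, so

$$F_{m,\Lambda^{\alpha,\beta}}(x,y)=\sum_{\eta\in Y}\eta(\alpha,\beta).\tag{8}$$

These sums determine $Y$. Indeed, for any $(\alpha,\beta)$ they determine $\sum_Y\eta(\alpha,\beta)\eta(0,1)^k$ for large $k$. The residues of the generating function in $k$ then give the finite sums $\sum_{\eta(0,1)=\lambda}\eta(\alpha,\beta)$, and characters are linearly independent.

Hence $Y=Y_m(v)$ is a full limit, independent of all choices. The same compactness and uniqueness, together with the continuity of $F$, show that $Y_m(v)$ is continuous in $v$.

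For $v\in\mathbb Q^2$ we may use the vectors $\ell_nv$, with $\ell_n\sim L_n$ divisible. Then $Y_m(v)$ is the limit of the characters $w\mapsto\chi(\ell_nw)$ of $\mathbb Q^2$, written in the coordinates $(\alpha,\beta)$. This multiset of characters does not depend on $m$.

*Step 3: the limit characters are continuous.* Let $\mathcal V$ be the quotient of $\operatorname{Hom}(\mathbb Q,\mathbb C^*)$ by the characters $t\mapsto e^{zt}$, $z\in\mathbb C$. It is a $\mathbb Q$-vector space, with scalars acting on $t$. The *class* of $\eta\in G$ is the image of $(\eta(\cdot,0),\eta(0,\cdot))$ in $\mathcal V^2$.

Suppose $\delta>0$ is not a value of $\|\eta\|$ on $Y_m(v_0)$. Near $v_0$, the elements with $\|\eta\|>\delta$ form a continuous multiset of constant finite size. Along any path they can be enumerated continuously, by path lifting for the quotient by a finite group [14]. Along a continuous path in $G$ we have

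$$\eta_s(\alpha,\beta)=\eta_0(\alpha,\beta)\,e^{(\beta-\alpha)g(s)},\qquad g\text{ continuous},\tag{9}$$

because the continuous logarithm of $\eta_s/\eta_0$ is additive and vanishes at $(1,1)$. So the finite set of classes of these elements is constant near $v_0$.

We show that all classes vanish. It suffices to treat a rational, non-special $v_0$. Such a vector also lies in the open quadrant of a frame $m'=m\pm1$. Let $(A,B)$ be a class occurring in $Y_m(v_0)$.

Every nearby rational $v=(x+iy)u_m$ carries a limit character $\chi_v$ with this class and with norm bounded below. Its class in frame $m'$ belongs to a fixed finite set. Hence there are three pairwise non-parallel $v$ for which the classes in frame $m'$ agree.

Let $\psi_v(w)\in\mathcal V$ be the image of $t\mapsto\chi_v(tw)$. The map $\psi_v$ is $\mathbb Q$-linear, and $A=x\psi_v(u_m)$, $B=y\psi_v(iu_m)$. One axis of frame $m'$ is parallel to $(1+i)u_m$. The corresponding component of the class in that frame is

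$$\psi_v\Bigl(\frac{x+y}2(1+i)u_m\Bigr)=\frac12\Bigl(A+B+\frac yxA+\frac xyB\Bigr).$$

Thus $tA+t^{-1}B$ takes the same value at three distinct rational $t$. This forces $A=B=0$.

Every $\eta\in Y_m(v)$ therefore has the form

$$\eta(\alpha,\beta)=e^{-2\pi E\operatorname{Im}\tau+2\pi ij\operatorname{Re}\tau},\qquad\tau=\frac{\alpha x+i\beta y}{x+iy},$$

for a unique $(E,j)\in\mathbb C\times\mathbb Z$. Call the multiset of these pairs $\mathrm{Sp}(v)$. By (9), along paths $E$ is continuous and $j$ is constant. The multiset is independent of $m$ for rational $v$, and hence for all $v\ne0$.

We have $\sum e^{-\pi\operatorname{Re}E}\le M$, and (8) holds when $\operatorname{Im}\tau>1/2$. For special $v$, Lemma 1 and continuity show that every $E$ is real, and (6) gives

$$\sum_{\mathrm{Sp}(v)}e^{-2\pi sE}\le M^{2(s+1/s)}\qquad(s>0).\tag{10}$$

*Step 4: rotation invariance.* We need a classical fact going back to Julia and Tsuji. For the basic properties of subharmonic functions and analytic sets, see [15].

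**Lemma 3.** *Let $U\subset\mathbb C$ be a domain. Let $V\subset U\times\mathbb C$ be an irreducible closed analytic curve, not of the form $\{z\}\times\mathbb C$. Then the set of $z\in U$ over which $V$ has no point is polar. In particular it meets a line in a set of length zero.*

*Proof.* Given $z_0$, choose $t_0$ with $(z_0,t_0)\notin V$. On a small disc about $z_0$ put

$$u(z)=\max_{(z,t)\in V}\bigl(-\ln|t-t_0|\bigr),$$

with $u=-\infty$ over an empty fibre. This function is upper semicontinuous.

Near a maximizing point, $V$ is the zero set of a Weierstrass polynomial. The average of $-\ln|t-t_0|$ over its roots is harmonic, is at most $u$, and equals $u$ at that point. So $u$ is subharmonic or identically $-\infty$. The points near which the second case occurs form an open and closed proper subset of $U$, which must be empty. ∎

Fix $r>0$ and $j\in\mathbb Z$, and take $v=re^{i\theta}$. In frame $m$ put $\vartheta=\theta-m\pi/4=a+ib$, and let $\Omega_m$ be the strip $0<a<\pi/2$. For rational $\alpha<\beta$ define

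$$\lambda_{\alpha\beta}(\theta;E,j)=\exp\bigl[-\pi(\beta-\alpha)E\sin2\vartheta+2\pi ij(\alpha\cos^2\vartheta+\beta\sin^2\vartheta)\bigr].$$

For real $\theta$ this is the value $\eta(\alpha,\beta)$ of the character with parameters $(E,j)$. With $\rho=r/|u_m|$, put

$$D_{\alpha\beta}(\theta,t)=\exp\Bigl[-\sum_{k\ge1}\frac{t^k}k\,F_{m,\Lambda^{k\alpha,k\beta}}(\rho\cos\vartheta,\rho\sin\vartheta)\Bigr]=\sum_{k\ge0}d_k(\theta)t^k.$$

For $\Lambda^{k\alpha,k\beta}$ we have $pq=p'q'=k(\beta-\alpha)$, while $p$ and $p'$ lie between 1 and the reciprocal of a common denominator of $\alpha,\beta$. So $\kappa=O(k)$, and $\kappa=k$ when $(\alpha,\beta)=(0,1)$. By (7), the functions $k^{-1}\ln|d_k|$ are locally uniformly bounded above on $\Omega_m$.

For real $\theta$, formula (8) applies to all large $k$. Thus $D_{\alpha\beta}(\theta,\cdot)$ is a canonical product times the exponential of a polynomial. It is entire, and its zeros are exactly the numbers $1/\lambda_{\alpha\beta}$ for the levels of $\mathrm{Sp}(v)$.

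So $k^{-1}\ln|d_k|\to-\infty$ on a real interval, which is not polar. By the Brelot–Cartan theorem and Hartogs' lemma, this convergence holds locally uniformly on $\Omega_m$. Hence $D_{\alpha\beta}$ is holomorphic on $\Omega_m\times\mathbb C$.

Let us consider the analytic set

$$\Sigma_m=\bigl\{(\theta,E)\in\Omega_m\times\mathbb C:\ D_{\alpha\beta}\bigl(\theta,1/\lambda_{\alpha\beta}(\theta;E,j)\bigr)=0\ \text{ for all rational }\alpha<\beta\bigr\}.$$

Its fibres are discrete. Over a real $\theta$ the fibre is exactly

$$\mathcal E_j(\theta)=\{E:(E,j)\in\mathrm{Sp}(re^{i\theta})\}.$$

One inclusion is clear. For the other, let $E$ lie in the fibre. For each $(\alpha,\beta)$, some level $(E',j')$ has the same $\lambda_{\alpha\beta}$ as $(E,j)$. Comparing moduli gives $\operatorname{Re}E'=\operatorname{Re}E$, which leaves finitely many candidates. Two distinct continuous characters of $\mathbb R^2$ agree only on a nowhere dense set. So one candidate must be $(E,j)$ itself.

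Let $V_m$ be $\Sigma_m$ without its isolated points. It is a closed analytic curve, possibly empty. By the continuity of levels, it has the same real fibres as $\Sigma_m$.

Take an irreducible component of the part of $V_m$ over $\Omega_m\cap\Omega_{m+1}$. By Lemma 3 it has uncountably many points with real $\theta$. All of them lie in $V_{m+1}$, so the whole component does. The converse holds in the same way. The curves $V_m$ therefore join into one closed analytic curve $V\subset\mathbb C^2$.

Next we bound $V$. The function $D_{01}$ has no zero in the disc where its exponent converges. So (7), with $\kappa=k$, gives on $V_m$

$$-\operatorname{Re}(E\sin2\vartheta)\le\mu\,\frac{\cosh2b}{\sin2a}+j\sin2a\sinh2b,\qquad\mu=\frac4\pi\ln M.\tag{11}$$

If $0<a<\pi/4$, the point also lies in $V_{m-1}$. The local angle there is $\vartheta+\pi/4$, so

$$-\operatorname{Re}(E\cos2\vartheta)\le\mu\,\frac{\cosh2b}{\cos2a}+j\cos2a\sinh2b.$$

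Multiply these inequalities by $\sin2a$ and $\cos2a$ and add them. Since $\sin2a\sin2\vartheta+\cos2a\cos2\vartheta=\cosh2b$, we obtain

$$-\operatorname{Re}E\le2\mu+|j|.$$

This holds on a dense subset of $V$, and hence on all of $V$.

Thus the projection of $V$ to the $E$-plane omits a half-plane. By Lemma 3 with the coordinates exchanged, every component of $V$ is a line $\mathbb C\times\{E\}$. So the discrete set $\mathcal E_j(\theta)$ does not depend on $\theta$, and by continuity neither do the multiplicities.

We have proved that $\mathrm{Sp}(v)=\mathrm{Sp}(|v|)$. In particular all energies are real and (10) holds for every $v$. Taking $a=\pi/4$ and $b\to\pm\infty$ in (11) also gives, for every level,

$$|j|-E\le\mu.\tag{12}$$

*Step 5: change of basis.* By (10), the series (3) is a continuous, rotation invariant function of $(v,w)$. For rational $v,w$ and divisible $\ell_n\sim L_n$, it equals $\lim\zeta_n(\ell_n\langle v,w\rangle)$ in two cases: when $\operatorname{Im}\tau>1/2$, by (8), and when $v$ is real, by (6).

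So a rational basis with $v$ real gives the same value as any basis of the same lattice with $\operatorname{Im}\tau>1/2$. Continuity removes the rationality, and rotation removes the condition on $v$. Every lattice has a basis with $\operatorname{Im}\tau\ge\sqrt3/2$. Hence all its bases give the same value.

For $\Lambda\subset\Gamma$, Lemma 2 gives $\zeta_n(\ell_n\Lambda)\to F_{0,\Lambda}(\rho,\rho)$ for arbitrary integers $\ell_n$ with $\ell_n/L_n\to\rho$. This limit equals $\mathcal Z(\rho\Lambda)$ for rational $\rho$, and so for all $\rho$. Finally, for even $\ell_n$, all power sums of the positive numbers $\chi(i\ell_n)$, $\chi\in X_n(\ell_n)$, converge to those of the numbers $e^{-2\pi E}$. So their maxima converge too. ∎

**Proof of Theorem 2.** Let us consider the lattice $\langle\ell,w\rangle=\langle w,-\ell\rangle$, where $\ell>0$, $w=r(\sin\theta+i\cos\theta)$ and $|\theta|<\pi/2$. Its two expansions give

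$$\sum_{\mathrm{Sp}(\ell)}e^{-2\pi(r/\ell)(E\cos\theta-ij\sin\theta)}=\sum_{\mathrm{Sp}(r)}e^{-2\pi(\ell/r)(E\cos\theta+ij\sin\theta)}.$$

Neither spectrum depends on $\theta$. For $\theta=a+ib$ with $|a|<\pi/2$, (12) gives

$$\operatorname{Re}(E\cos\theta\mp ij\sin\theta)\ge\cos a\,\bigl(Ee^{-|b|}-\mu|\sinh b|\bigr).$$

By (10), both series are therefore holomorphic in this strip.

Set $\theta=ib$, $s=re^{-b}$ and $t=re^b$. Write $P=j-E$ and $\bar P=-j-E$. For all $\ell,s,t>0$ we get an identity between sums of positive terms:

$$\sum_{\mathrm{Sp}(\ell)}e^{\pi(sP+t\bar P)/\ell}=\sum_{\mathrm{Sp}(\sqrt{st})}e^{\pi\ell(P/s+\bar P/t)}.\tag{13}$$

Take the logarithm, divide by $\pi\ell$, and let $\ell\to\infty$. The right side tends to

$$W(s,t)=\max_{\mathrm{Sp}(\sqrt{st})}\Bigl(\frac Ps+\frac{\bar P}t\Bigr).$$

On the left side $P,\bar P\le\mu$. Increasing $s$ or $t$ by $d$ thus multiplies it by at most $e^{\pi\mu d/\ell}$. Hence $W$ is non-increasing in $s$ and in $t$.

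Put $g(r,\varepsilon)=\max_{\mathrm{Sp}(r)}(P+\varepsilon\bar P)$. Since $\bar P\le\mu$, we have $g(r,\varepsilon)\to\sup_{\mathrm{Sp}(r)}P$ as $\varepsilon\to0$. For fixed $s$, the function

$$g(r,s^2/r^2)=sW(s,r^2/s)$$

is non-increasing in $r$. Letting $s\to0$ shows that $\sup P$ is non-increasing in $r$. The same holds for $\sup\bar P$, and $C/12$ is the larger of the two. Together with (12), this proves (a).

Let us now consider a fixed point. Here $g=g(\varepsilon)$ is non-decreasing, so $\sup P\le g(1)=c/6$. The same holds for $\bar P$, so $C\le2c$.

Since $W$ is non-increasing in both variables and the spectrum is constant, any level attaining the maximum in $W$ has $P\ge0$ and $\bar P\ge0$. If $c<12$, such a level satisfies

$$2|j|=|P-\bar P|\le C/12<2,$$

so $j=0$. The case $s=t$ shows that the lowest energy has spin zero. Therefore $W=(c/12)(1/s+1/t)$, and $C=c$. The numbers $h=(E+j)/2+c/24$ and $\bar h=(E-j)/2+c/24$ then have the stated properties. This proves (b).

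Suppose that $\mathcal Z(\rho\Lambda)$ converges as $\rho\to0$. By (10) and (12), the spectra are precompact and their series have uniformly small tails. A series (3) determines its levels, so $\mathrm{Sp}(\rho)$ converges to a multiset $\mathrm{Sp}_{UV}$. The limit satisfies (10), (12) and (13), so (b) applies to it.

For $\varepsilon>0$ and small $s$,

$$g(r,s^2/r^2)\le sW(s,s/\varepsilon)=g(s/\sqrt\varepsilon,\varepsilon).$$

By (12), only levels of bounded energy compete in the last maximum. It therefore tends to $g_{UV}(\varepsilon)$ as $s\to0$. Letting $s\to0$ and then $\varepsilon\to0$, and treating $\bar P$ in the same way, gives $C(r)\le C_{UV}$.

In the infrared case every level is a limit of levels of $\mathrm{Sp}(\rho)$ as $\rho\to\infty$. So $C_{IR}\le C(r)$ by (a). The last assertion of (c) follows from (b). ∎

**Proof of Theorem 3.** Let us consider the case $c\equiv0$. For a level of $\mathrm{Sp}(x)$ write $\omega=2\pi E/x\ge0$. The function

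$$R(x,y)=\mathcal Z(\langle x,iy\rangle)=\sum_{\mathrm{Sp}(x)}e^{-y\omega}=\sum_{\mathrm{Sp}(y)}e^{-x\omega}$$

is non-increasing in each variable, and $R(x,x)\le M^2$. Hence $R\le M^2$ everywhere. The number of levels $R(x,0+)$ is thus bounded and non-increasing in $x$. It equals some integer $Q$ for small $x$.

For a fixed small $x$ we have $R(x,y)=Q-O(y)$. The second expansion then shows that $\omega=O(y)$ for all levels of $\mathrm{Sp}(y)$. Consequently $R(x,0+)=Q$ for every $x$, and every finite difference of $R$ in $x$ of order $k+1$ is $O(y^{k+1})$.

Compare the coefficients of $y^k$ in the first expansion. The continuous function $\sum_{\mathrm{Sp}(x)}\omega^k$ is annihilated by these differences, so it is a polynomial of degree at most $k$. It is also $O(x^k)$ at zero, so it is a multiple of $x^k$. The values of $\omega$ are therefore $t_1x,\dots,t_Qx$.

The spins are constant in $r$, by continuity. The function $z\mapsto\mathcal Z(\langle x,z+iy\rangle)$ is periodic. Its expansion in the basis $(z+iy,-x)$ shows that it tends to $\sum e^{-t_kxy}$ as $z\to\infty$. So it is constant, and (5) follows.

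For a fixed model, every sequence $L_n\to\infty$ is tight. Put $a(\ell)=\zeta(\ell\Gamma)$. Its scaling limits are the functions $G(\rho)=\sum e^{-4t_k\rho^2}$. Each of them is strictly decreasing or a constant integer.

Suppose that $a(\ell)$ does not converge. Choose $y'<y$ strictly between its lower and upper limits, with $y\notin\mathbb Z$. There are $\ell_n<L_n$, both tending to infinity, such that

$$a(\ell_n)\le y',\qquad a<y\ \text{ on }[\ell_n,L_n),\qquad a(L_n)\ge y.$$

Pass to a subsequence with a limit $G$ and with $\ell_n/L_n\to\rho$. Both $a(L_n-1)$ and $a(L_n)$ tend to $G(1)$, so $G(1)=y$, and $G$ is strictly decreasing. If $\rho>0$, then $G(\rho)\le y'$, which is impossible. If $\rho=0$, then $G\le y$ on $(0,1)$, which is also impossible.

So $a(\ell)$ converges. Every limit $G$ is then the same constant integer $Q$, and all $t_k$ vanish. Formula (5) gives $\zeta(\ell\Lambda)\to Q$. ∎

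Let us finally consider how (2) can be checked. A *tube* of circumference $v$ is the set of sites $z\in\mathbb Z^2/\mathbb Zv$ with $\operatorname{Im}(z/v)$ in an interval of length between $1/10$ and $1/4$. Let $Z(\xi,\xi')$ be its partition function, with the spins below it fixed to $\xi$ and those above it to $\xi'$.

**Proposition 4.** *Let $K>0$. Suppose that every tube with $|v|\ge L_0$ admits positive functions $A,A'$ with*

$$A(\xi)A'(\xi')\le Z(\xi,\xi')\le B\,A(\xi)A'(\xi').\tag{14}$$

*Then (2) holds with $M=B^4$ for all $|v|\ge\max(2L_0,80)$.*

*Proof.* Let $v=x+iy$ with $|v|\ge\max(L_0,40)$, and put $L=\max(|x|,|y|)$. Choose $w\in\Gamma$ with $1/8\le\operatorname{Im}(w/v)\le1/4$. The ring $0\le\operatorname{Im}(\bar vz)<L$ separates the cylinder. The transfer matrix from this ring to its translate by $w$ is the partition function of the tube between them, times a function of $\xi$. So it obeys a bound of the form (14).

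After a diagonal conjugation, its entries lie between $d(\xi)d(\xi')$ and $Bd(\xi)d(\xi')$ for some $d>0$. Its spectral radius is at least $\sum d^2$, and its Hilbert–Schmidt norm is at most $B\sum d^2$. Put $\varrho(v)=\max|\chi(iv)|$. Schur's inequality and $2\operatorname{Im}(w/v)\le1/2$ give

$$\sum_{\chi\in X(v)}|\chi(iv)|^{1/2}\le B^2\varrho(v)^{1/2}.\tag{15}$$

It remains to bound $\varrho$. For even $L$ put

$$\epsilon(L)=L^{-1}\ln\varrho(L)=\lim_kk^{-1}\ln\zeta(\langle L,ik\rangle),$$

with $k$ even. By Lemma 1 this is convex in $L$, and it is $o(L)$. So it is non-increasing. By (15),

$$e^{2L\epsilon(L)}\le\zeta(\langle L,2iL\rangle)=\zeta(\langle2L,iL\rangle)\le B^2e^{L\epsilon(2L)}\le B^2e^{L\epsilon(L)}.$$

Hence $L\epsilon(L)\le2\ln B$.

For general $v$ we may assume $x=L$, by symmetry. Expansion (1) for the vertical period gives $\zeta(\langle v,ik\rangle)\le\zeta(\langle L,ik\rangle)$. Letting $k\to\infty$ yields $\ln\varrho(v)\le|v|^2\epsilon(L)/L\le4\ln B$. ∎

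**Corollary 5.** *For any $L_n\to\infty$, the following sequences are tight, so that Theorems 1–3 apply to them:*

- *$q$-state Potts models, $q\in\{2,3,4\}$, with $0\le\beta_n\le\beta_c$;*
- *Ising models with $0\le\beta_n\le\beta_c$ and arbitrary uniform fields $h_n$.*

*Proof.* For the Potts model, $Z(\xi,\xi')$ is proportional to $\phi(\mathcal D)$. Here $\phi$ is the wired random-cluster measure on the tube, and $\mathcal D$ is the event that no open path joins boundary sites of different colours.

At criticality, for $1\le q\le4$, crossing probabilities of rectangles of fixed shape are bounded away from 0 and 1, uniformly in the size and in boundary conditions at a comparable distance [16]. Split the tube into three equal bands. By monotonicity in $\beta$ and the FKG inequality, each band contains a dual circuit around the tube with probability at least $\delta>0$, for all large $|v|$.

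Let $\mathcal A$ be the event that the clusters of the lower boundary stay in the first band and join no two different colours. Define $\mathcal A'$ likewise at the top. These events and $\mathcal D$ are decreasing, so FKG gives

$$\phi(\mathcal A)\phi(\mathcal A')\le\phi(\mathcal D)\le\delta^{-2}\phi(\mathcal A\cap\mathcal A').$$

Let $p_0$ be the probability of $\mathcal A'$ given that all edges touching the first band are closed. Monotonicity gives $\phi(\mathcal A'\mid\mathcal A)\le p_0$. Conditioning on the lowest dual circuit in the middle band gives $\phi(\mathcal A')\ge\delta p_0$. So (14) holds with $B=\delta^{-3}$.

For the Ising model in a field, $\ln Z(\xi,\xi')$ is supermodular, because this property survives summation over spins [17]. Therefore

$$1\le\frac{Z(\xi,\xi')Z(-,-)}{Z(\xi,-)Z(-,\xi')}\le\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}=:e^{4J(h)}.$$

Collapse each boundary to one spin, so that $J(h)$ is their effective coupling. Add a field at the upper spin that cancels its effective field. Flipping the lower spin then changes the mean of the upper one by $2\tanh J(h)$.

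In a ferromagnetic Ising model, such a boundary influence is largest when all fields vanish [18, Theorem 1.1]. So $J(h)\le J(0)$. At zero field, $Z(+,-)/Z(+,+)$ is the probability that no open path crosses the tube, which is at least $\delta$. Thus (14) holds with $B=\delta^{-2}$. ∎

We see that, under assumption (2), the $C$-theorem extends to the finite size corrections of these unitary lattice models. The monotone quantity is $C$, and not the $O(1)$ term itself. On the square Ising torus that term is about $0.64$ at the critical point and $\ln2$ below it [7].

Our results have the following limits. Assumption (2) is not proved for all models. The scaling limits are subsequential, and for a fixed critical model we do not exclude a drift of $c_K(L)$ too slow to appear in any of them. We prove $C=c$ only at fixed points with $c<12$. We construct no Virasoro action, and we do not identify $Q$ with the number of pure phases.
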